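# An Invariance Theorem for Learning and Co-learning of Minimal Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether minimal programs for a class of recursive functions can be learned depends on the programming system, even among Kolmogorov numberings. We determine the extent of this dependence. Minimal programs for a class can be learned in the limit in some Kolmogorov numbering iff the Kolmogorov complexity of its members can be learned up to an additive constant. Such a class is a finite union of minimally learnable classes in *every* Kolmogorov numbering, and an error of $d$ bits costs $\Theta(d)$ learners in the worst case. Hence learning exactly minimal programs by a finite team, or with probability bounded away from zero, does not depend on the Kolmogorov numbering. Exactly three of the six criteria of Jain, Kinber and Wiehagen have this invariance, and for the other three we identify the invariant part. We also answer their questions on separating the criteria by a single class.

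## 1 Introduction

Jain, Kinber and Wiehagen [14] compared six ways of learning the minimal program of a recursive function (see also [13]). The learner may converge to the program, as in Gold's model [10], or announce it once and for all. It may approach the program from below or from above. It may also erase all other programs, as in [8], or erase at least the incorrect ones.

In arbitrary Gödel numberings these notions say as much about the numbering as about the functions. Freivalds [4] built a Gödel numbering in which only finite classes have learnable minimal programs. Kolmogorov numberings were brought into the subject to avoid such effects [5, 7]. Each of them admits an infinite learnable class [5], one infinite class serves for all of them [12], and several separations hold in each of them [7, 14]. These results concern specially constructed classes. They do not tell us which classes are learnable, or what learnability in one Kolmogorov numbering implies about another.

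We answer both questions. A learner that can estimate the *length* of the minimal program within a constant can find the minimal program itself in a suitable Kolmogorov numbering (Theorem 1). In any other Kolmogorov numbering, finitely many learners suffice (Theorem 2). Thus a change of numbering, which alters program length by an additive constant, alters minimal identification in the limit only by a finite partition of the class. The number of parts grows linearly with the error of the estimate (Theorem 5). Invariance fails if translations between numberings may be even slightly superlinear (Proposition 1).

The table gives the picture for all six criteria (Theorems 1–4). In each row, the estimate of the length must be produced in the manner that the criterion prescribes for programs. An estimate is *separating* if, once its value is known, finitely many function values suffice to compute a program.

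| Criterion | One machine, some Kolmogorov numbering | Finite team, every Kolmogorov numbering | Invariant for teams |
|---|---|---|---|
| **MinEx** | an estimate exists | finite union of classes with estimates | yes |
| **MinFin**, **MinCoAll** | a separating estimate exists | finite union of classes with separating estimates | yes |
| **MinIncEx**, **MinDecEx** | an estimate exists | finite union of classes with separating estimates | no |
| **MinCoSuper** | not characterized here | same as **MinCoAll** | no |

Characterizations of these criteria were requested in [14, Section 5]. It was also asked there (Section 4.1) whether one class can witness a separation in all Kolmogorov numberings at once. The answer is yes for Theorems 6 and 7 of [14], and no for its Theorem 8. We further answer the question that closes Section 4.4 of [14], and characterize the classes in $\mathbf{MinEx}_\psi$ for every Kolmogorov numbering $\psi$.

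Freivalds [5] gave a criterion for minimal identification in the setting of Gödel numberings. Learning programs that are minimal up to a recursive blow-up is independent of the Gödel numbering [3, 4], but it gives up exact minimality. An upper bound on the minimal program allows *some* program to be learned [9]; see [1, 6, 11] for refinements.

Two earlier ideas are central to our proofs. The first, from [5] and [14], is to let the $r$-th learner choose the $r$-th of a bounded number of candidate programs. There the bound is obtained by averaging and holds for a fraction of the functions. We obtain it for all functions by adapting the second idea, Chaitin's argument [2] that a string has few shortest descriptions.

## 2 Preliminaries

### 2.1 Notation

$N$ is the set of natural numbers and $\mathcal R$ the set of total recursive functions. A *class* is a subset of $\mathcal R$. A *segment* is a finite sequence of numbers, and $f[t]=(f(0),\dots,f(t-1))$. We write $\sigma\subseteq g$ if the partial function $g$ extends the segment $\sigma$. The function $\sigma0^\infty$ continues $\sigma$ with zeros.

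A *tree* is a set of segments closed under initial segments. A *path* of a tree is a total function all of whose initial segments lie in the tree. An *antichain* is a set of pairwise incompatible segments. The *width* of a tree is the largest size of an antichain in it.

A *numbering* $\psi$ is a uniformly partial recursive sequence of functions $\psi_0,\psi_1,\dots$. It is a *Gödel numbering* if every numbering $\tau$ has a recursive translation $h$ with $\tau_i=\psi_{h(i)}$. It is a *Kolmogorov numbering* if $h$ can always be chosen with $h(i)=O(i+1)$.

The *length* $\ell(p)$ of a number $p$ is the least $n$ with $p<2^n$. Let $\mathrm{MinProg}_\psi(f)$ be the least $\psi$-program for $f$, and put
$$K_\psi(f)=\ell(\mathrm{MinProg}_\psi(f)).$$
Fix a Kolmogorov numbering $\varphi$ and write $K=K_\varphi$. For each Kolmogorov numbering $\psi$, the difference $K_\psi-K$ is bounded.

### 2.2 Criteria of Inference

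A *machine* $\mathbf M$ is a recursive map from segments to $N\cup\{?\}$. Its *outputs on $f$* are the numbers among $\mathbf M(f[0]),\mathbf M(f[1]),\dots$. It is convenient to separate the way a number is delivered from what the number means.

**Definition 1** $\mathbf M$ *produces $v$ on $f$* in mode

- **Ex**, if $\mathbf M(f[t])=v$ for almost all $t$;
- **IncEx**, if moreover its outputs never decrease;
- **DecEx**, if it does so in mode **Ex** and its outputs never increase;
- **Fin**, if it does so in mode **Ex** and $v$ is its only output;
- **CoAll**, if its set of outputs is $N-\{v\}$.

**Definition 2** [4, 14] For a mode $\mathbf I$, a class $\mathcal C$ is in $\mathbf{MinI}_\psi$ if one machine produces $\mathrm{MinProg}_\psi(f)$ in mode $\mathbf I$ on every $f\in\mathcal C$. It is in $\mathbf{MinCoSuper}_\psi$ if every $f\in\mathcal C$ has a $\psi$-program and one machine, on every $f\in\mathcal C$, outputs all $p$ with $\psi_p\ne f$ and never outputs $\mathrm{MinProg}_\psi(f)$.

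For **CoAll** and **CoSuper** we call the outputs *erased*. Delaying outputs affects none of the criteria. Fix an effective list $\mathbf M_0,\mathbf M_1,\dots$ of machines that contains a delayed copy of every machine.

**Definition 3** (cf. [16]) $\mathrm{Team}(\mathbf{MinI}_\psi)$ consists of the finite unions of classes in $\mathbf{MinI}_\psi$.

All these criteria are closed under subclasses.

## 3 Definitions of Complexity Estimates

**Definition 4** Let $\mathbf I$ be a mode. An *$\mathbf I$-estimate for $\mathcal C$ with error $d$* is a function $\nu:\mathcal C\to N$ such that $|\nu(f)-K(f)|\le d$ for all $f\in\mathcal C$, and one machine produces $\nu(f)$ in mode $\mathbf I$ on every $f\in\mathcal C$.

**Definition 5** An estimate $\nu$ is *separating* if there is an algorithm $F$ that, for every $f\in\mathcal C$, on input $\nu(f)$ and with oracle $f$, halts with a $\varphi$-program for $f$.

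The existence of such estimates does not depend on the choice of $\varphi$. Both properties survive adding an integer constant to $\nu$, provided the values stay in $N$.

For $F$ as in Definition 5, let $A_n$ be the set of minimal segments $\sigma$ such that $F$ halts on input $n$ within $|\sigma|$ steps, with all queries answered by $\sigma$. Let $g_{n,\sigma}$ be the function computed by the resulting program. The $A_n$ are uniformly recursive antichains. Each $f\in\mathcal C$ extends exactly one $\sigma_f\in A_{\nu(f)}$, and $g_{\nu(f),\sigma_f}=f$.

A basic example is the class
$$\mathcal D_d=\{f\in\mathcal R: |K(f)-f(0)|\le d\}.$$
It has the estimate $\nu(f)=f(0)$ in every mode.

## 4 Results

We begin with four lemmas. The first is the standard way of following the branches of an enumerated tree.

**Lemma 1** *From an enumeration of a tree $S$ of width at most $w$, one can effectively find partial recursive functions $\alpha_0,\dots,\alpha_{w-1}$ and a partial recursive labelling $\lambda:S\to\{0,\dots,w-1\}$ with the following properties. Every total $\alpha_j$ is a path of $S$. For every path $f$, the labels $\lambda(f[t])$ are nondecreasing, and their limit is the unique $j$ with $\alpha_j=f$.*

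PROOF. Enumerate parents before children. The root gets label $0$. The first child of a node to appear inherits its label, and each later child gets the least unused label. The number of labels in use always equals the number of leaves, so it is at most $w$.

The nodes with label $j$ form a chain. Let $\alpha_j$ be their union. Along a path $f$ the labels are nondecreasing and bounded, and $\alpha_j=f$ iff infinitely many initial segments of $f$ have label $j$. ∎

We apply this to the trees
$$T_n=\{\sigma: (\exists p<2^n)\ \sigma\subseteq\varphi_p\}.$$
The tree $T_n$ has width at most $2^n$, and its paths are the functions with $K(f)\le n$. Let $\alpha_{n,j}$ and $\lambda_n$ be given by Lemma 1. Define two numberings by
$$\tau^+_{2^n+j}=\tau^-_{2^{n+1}-1-j}=\alpha_{n,j}\qquad(j<2^n),$$
with program $0$ nowhere defined. In both, each $f\in\mathcal R$ has exactly one program of every length greater than $K(f)$, and no other programs.

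**Lemma 2** *If the functions $\beta_{m,e,j}$ ($m,e\in N$, $j<2^m$) are uniformly partial recursive, there is a constant $c$ such that $K(\beta_{m,e,j})\le m+e+c$ whenever $\beta_{m,e,j}$ is total.*

PROOF. Give $\beta_{m,e,j}$ the index $2^e(2(2^m+j)+1)<2^{m+e+2}$, and translate this numbering into $\varphi$. ∎

**Lemma 3** *Let $\psi$ be a Kolmogorov numbering.*

*(a) There is a $b$ such that every $f\in\mathcal R$ has at most $b$ $\psi$-programs of length $K_\psi(f)$.*

*(b) Suppose $K_\psi$ is a separating estimate for $\mathcal C$. There is a $b$ such that, for every $f\in\mathcal C$, at most $b$ programs $p$ of length $K_\psi(f)$ satisfy $\sigma_f\subseteq\psi_p$.*

PROOF. Let $Q_{m,e}$ be the set of segments extended by $\psi_p$ for at least $4^e$ programs $p<2^{m+2e}$. These are uniformly r.e. trees. No program extends two incompatible segments, so $Q_{m,e}$ has width at most $2^m$.

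Put $n=K_\psi(f)$, and suppose that the number of programs in question is at least $4^e$. Then $m=n-2e\ge0$.

In case (a), $f$ is a path of $Q_{m,e}$. Let the $\beta_{m,e,j}$ be the functions that Lemma 1 assigns to this tree.

In case (b), $\sigma_f$ lies in the r.e. set $A_{m+2e}\cap Q_{m,e}$, which has at most $2^m$ elements. Let $\beta_{m,e,j}=g_{m+2e,\sigma}$, where $\sigma$ is the $j$-th element enumerated, counting from $0$.

In either case the family $\beta$ does not depend on $f$, and $f=\beta_{m,e,j}$ for some $j<2^m$. Lemma 2 gives $K(f)\le K_\psi(f)-e+c$. Since $K_\psi-K$ is bounded, so is $e$. ∎

The next lemma uses the interleaving device of [14, Theorem 21].

**Lemma 4** *Let $\tau$ be a numbering and $a\in N$.*

*(a) There is a Kolmogorov numbering $\psi$ with $\psi_{2p}=\tau_p$ for all $p$, such that $\mathrm{MinProg}_\psi(f)=2\,\mathrm{MinProg}_\tau(f)$ whenever $K_\tau(f)\le K(f)+a$. For each of the six criteria, a class of such functions that is in $\mathbf{MinI}_\tau$ is also in $\mathbf{MinI}_\psi$.*

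*(b) Suppose a machine $\mathbf M$ produces in mode $\mathbf I$, on every $f\in\mathcal C$, a $\tau$-program for $f$ of length at most $K(f)+a$. Then $\mathcal C\in\mathbf{MinI}_\psi$ for some Kolmogorov numbering $\psi$.*

PROOF. (a) Let program $2^{a+2}(i+1)+1$ of $\psi$ compute $\varphi_i$, and leave the other odd programs nowhere defined. Then $\psi$ is a Kolmogorov numbering. For $f$ as stated and $i=\mathrm{MinProg}_\varphi(f)$,
$$2\,\mathrm{MinProg}_\tau(f)<2^{K(f)+a+1}\le2^{a+2}(i+1).$$
So no odd program for $f$ is smaller. To convert a learner, double its outputs. An erasing learner also erases all odd numbers.

(b) Define a numbering $\tau'$ by restricting each $\tau_p$. If $\mathbf I\ne\mathbf{CoAll}$, keep the value $\tau_p(x)$ iff there is a $t>x$ such that $\tau_p[t]$ is defined and $\mathbf M(\tau_p[t])=p$. If $\mathbf I=\mathbf{CoAll}$, keep it iff $\tau_p[x+1]$ is defined and $\mathbf M(\tau_p[t])\ne p$ for all $t\le x$.

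For $f\in\mathcal C$, the program produced by $\mathbf M$ is now the one and only $\tau'$-program for $f$. Apply (a) to $\tau'$. ∎

### 4.1 Some Kolmogorov Numbering

**Theorem 1** *(a) Let $\mathbf I$ be **Ex**, **IncEx** or **DecEx**. Then $\mathcal C\in\mathbf{MinI}_\psi$ for some Kolmogorov numbering $\psi$ iff $\mathcal C$ has an $\mathbf I$-estimate.*

*(b) Let $\mathbf I$ be **Fin** or **CoAll**. Then $\mathcal C\in\mathbf{MinI}_\psi$ for some Kolmogorov numbering $\psi$ iff $\mathcal C$ has a separating $\mathbf I$-estimate.*

PROOF. Suppose $\mathcal C\in\mathbf{MinI}_\psi$. Then $K_\psi$ is an $\mathbf I$-estimate. In mode **CoAll**, erase $n$ once all programs of length $n$ are erased. In the other modes, replace each output by its length.

In case (b) this estimate is separating. For **Fin**, wait for the output. For **CoAll**, wait until only one program of the given length is left. Then translate the program into $\varphi$.

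Conversely, let $\nu$ be an $\mathbf I$-estimate produced by a machine $\mathbf E$. After adding a constant we have $K\le\nu$ on $\mathcal C$. By Lemma 4(b), it suffices to produce a program for $f$ of length $\nu(f)+1$ in some fixed numbering.

(a) Suppose $\mathbf E(f[t])=n$. Let $j$ be the largest label $\lambda_n(f[s])$, $s\le t$, that is computed within $t$ steps, with $j=0$ if there is none. In modes **Ex** and **IncEx**, output the $\tau^+$-program $2^n+j$. In mode **DecEx**, output the $\tau^-$-program $2^{n+1}-1-j$.

Since $f$ is a path of $T_{\nu(f)}$, the outputs converge to a program for $f$. While $n$ is fixed, $j$ does not decrease. When $n$ changes, the output moves in the same direction as $n$. So the outputs are monotone where required.

(b) The antichain $A_n\cap T_n$ has at most $2^n$ elements. Put $\tau_{2^n+j}=g_{n,\sigma}$, where $\sigma$ is its $j$-th element in order of enumeration, counting from $0$.

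In mode **Fin**, wait for $n=\nu(f)$, wait for $\sigma_f$ to be enumerated, and output its index.

In mode **CoAll**, erase $0$, and erase all programs of length $n+1$ whenever $\mathbf E$ erases $n$. Also, whenever an initial segment of $f$ appears as the $j$-th element of $A_n\cap T_n$, erase all programs of length $n+1$ other than $2^n+j$. Exactly the desired program survives. ∎

### 4.2 Every Kolmogorov Numbering

**Theorem 2 (Invariance)** *The following are equivalent.*

1. *$\mathcal C\in\mathrm{Team}(\mathbf{MinEx}_\psi)$ for some Kolmogorov numbering $\psi$.*
2. *$\mathcal C\in\mathrm{Team}(\mathbf{MinEx}_\psi)$ for every Kolmogorov numbering $\psi$.*
3. *$\mathcal C$ is a finite union of classes with **Ex**-estimates.*

*Moreover, a class with an **Ex**-estimate of error $d$ is a union of $O(d+1)$ classes in $\mathbf{MinEx}_\psi$, where the constant depends only on $\psi$.*

PROOF. Clearly (2) implies (1), and (1) implies (3) by Theorem 1. It remains to prove the last assertion.

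Let $\mathbf E$ produce an estimate $\nu$ with error $d$. Choose $c$ with $|K_\psi-K|\le c$, and take $b$ from Lemma 3(a). For $|a|\le d+c$ and $1\le k\le b$, let $\mathcal C_{a,k}$ consist of those $f\in\mathcal C$ for which $K_\psi(f)=\nu(f)+a$ and $f$ has exactly $k$ $\psi$-programs of that length. These $b(2d+2c+1)$ classes cover $\mathcal C$.

The learner for $\mathcal C_{a,k}$ works as follows on $f[t]$. The *score* of a program $p$ is the largest $s\le t$ for which $f[s]\subseteq\psi_p$ is verified within $t$ steps. Among the programs of length $\mathbf E(f[t])+a$, select $k$ with the highest scores and output the least of them. If this is not possible, output $?$.

For large $t$ the length considered is $K_\psi(f)$. The scores of the $k$ correct programs of this length tend to infinity, while all other scores stay bounded. So from some point on exactly the correct programs are selected, and the output is $\mathrm{MinProg}_\psi(f)$. ∎

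**Corollary 1** *For any Kolmogorov numbering $\psi$, the conditions of Theorem 2 hold iff there are an $\varepsilon>0$ and a probabilistic machine that, on each $f\in\mathcal C$, converges to $\mathrm{MinProg}_\psi(f)$ with probability at least $\varepsilon$.*

PROOF. Given a team, choose one of its members at random.

The converse follows the idea of Pitt [15]. Choose $k>1/\varepsilon$. By delaying the machine, we may assume that it uses at most $t$ coin tosses on $f[t]$. Let $\pi(p,s,t)$ be the probability that it outputs $p$ on all of $f[s],\dots,f[t]$. It converges to $p$ with probability greater than $1/k$ iff
$$(\exists s)(\exists\text{ rational }q>1/k)(\forall t\ge s)\ \pi(p,s,t)\ge q.$$
Fewer than $k$ numbers $p$ satisfy this, and they can be enumerated uniformly from the jump of $f$. By the limit lemma, for each $r<k$ there is a machine that converges on $f$ to the $r$-th of them whenever it exists. These machines form the team. ∎

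For the erasing criteria we need one more observation.

**Lemma 5** *Let $\psi$ be a Kolmogorov numbering and $\mathcal C\in\mathbf{MinCoSuper}_\psi$. There is a Kolmogorov numbering $\eta$ such that every subclass of $\mathcal C$ in $\mathbf{MinCoSuper}_\eta$ is in $\mathbf{MinCoAll}_\psi$.*

PROOF. Let $\mathbf M$ be the given learner. Put $\eta_{2i+1}=\psi_i$. Put $\eta_{2i}=\psi_i$ if $\mathbf M$ erases all numbers below $i$ on initial segments of $\psi_i$, and leave $\eta_{2i}$ nowhere defined otherwise.

Let $f\in\mathcal C$ and $i=\mathrm{MinProg}_\psi(f)$. On $f$, the machine $\mathbf M$ erases every number below $i$ but never $i$. So $2i$ is the minimal $\eta$-program for $f$, and it is the only even one. A $\mathbf{MinCoSuper}_\eta$-learner for $f$ therefore erases exactly the even numbers other than $2i$. Halve its even outputs and discard the odd ones. ∎

**Theorem 3** *(a) Let $\mathbf I$ be **Fin**, **CoAll**, **IncEx** or **DecEx**. Then $\mathcal C\in\mathrm{Team}(\mathbf{MinI}_\psi)$ for every Kolmogorov numbering $\psi$ iff $\mathcal C$ is a finite union of classes with separating $\mathbf I$-estimates.*

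*(b) $\mathcal C\in\mathrm{Team}(\mathbf{MinCoSuper}_\psi)$ for every Kolmogorov numbering $\psi$ iff $\mathcal C$ is a finite union of classes with separating **CoAll**-estimates.*

PROOF. (a, ⇐) Fix $\psi$ and a class with a separating estimate $\nu$. Split the class according to the bounded quantity $K_\psi(f)-\nu(f)$. On each part, $K_\psi$ itself is a separating $\mathbf I$-estimate. We work with one part and its antichains $A_n$.

Define a partial computable functional $\theta_r(n,f)$ as follows. Find an initial segment $\sigma$ of $f$ in $A_n$, enumerate the programs $p$ of length $n$ with $\sigma\subseteq\psi_p$, and return the $r$-th one. By Lemma 3(b), every $f$ in the part satisfies
$$\theta_r(K_\psi(f),f)=\mathrm{MinProg}_\psi(f)$$
for some $r\le b$. Split the part again according to $r$.

In modes **Fin**, **IncEx** and **DecEx**, let $n$ be the current value of the estimate. Output $\theta_r(n,f)$ if it has converged, and otherwise repeat the previous answer. At most one program of each length is output, so the outputs inherit the mode of the estimate.

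In mode **CoAll**, erase all programs of length $n$ when $n$ is erased. Also, whenever some $\theta_r(n,f)$ converges, erase the other programs of length $n$.

(a, ⇒) For **Fin** and **CoAll**, use Theorem 1. Let $\mathbf I$ be **IncEx** or **DecEx**. Apply Lemma 4(a) with $a=1$ to $\tau^+$ and $\tau^-$, obtaining Kolmogorov numberings $\psi^+$ and $\psi^-$. If $K(f)=n$ and $f=\alpha_{n,j^*}$, the minimal programs of $f$ in these numberings are
$$2(2^n+j^*)\quad\text{and}\quad 2(2^{n+1}-1-j^*).$$

Split $\mathcal C$ into finitely many parts, each having a learner $\mathbf M^+$ for $\psi^+$ and a learner $\mathbf M^-$ for $\psi^-$. On each part, $K=K_{\psi^+}-2$ is an $\mathbf I$-estimate.

To see that it is separating, let $n=K(f)$ be given. Wait for a $j<2^n$ such that $\mathbf M^+$ has output $2(2^n+j)$ and $\mathbf M^-$ has output $2(2^{n+1}-1-j)$. The wait ends, because $j^*$ qualifies. Monotonicity of one machine gives $j\le j^*$, and monotonicity of the other gives $j\ge j^*$. Return a $\varphi$-program for $\alpha_{n,j}$.

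(b) The "if" direction follows from (a), since $\mathbf{MinCoAll}_\psi\subseteq\mathbf{MinCoSuper}_\psi$. For the converse, split $\mathcal C$ into finitely many classes in $\mathbf{MinCoSuper}_\varphi$. For each of them take $\eta$ from Lemma 5, and split it into finitely many classes in $\mathbf{MinCoSuper}_\eta$. All the resulting classes are in $\mathbf{MinCoAll}_\varphi$, so Theorem 1 applies. ∎

Theorems 1 and 3 give the first corollary below, and Lemma 5 gives the second.

**Corollary 2** *$\mathrm{Team}(\mathbf{MinFin}_\psi)$ and $\mathrm{Team}(\mathbf{MinCoAll}_\psi)$ do not depend on the Kolmogorov numbering $\psi$.*

**Corollary 3** *A class is in $\mathbf{MinCoSuper}_\psi$ for all Kolmogorov numberings $\psi$ iff it is in $\mathbf{MinCoAll}_\psi$ for all Kolmogorov numberings $\psi$.*

Thus no single class witnesses the separation of [14, Theorem 8] in all Kolmogorov numberings. This is compatible with the conjecture made there, in which the class may depend on the numbering.

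### 4.3 Criteria That Depend on the Numbering

We first give a construction that will be used twice.

Partition $\{2,3,\dots\}$ into consecutive intervals $J_0,J_1,\dots$, where $J_x$ has $2x+1$ elements. A *node of block $x$* is a number $u$ with $\ell(u)\in J_x$. It is a *root* if $\ell(u)=\min J_x$. If $\ell(u)<\max J_x$, its *children* are $2u$ and $2u+1$.

Let $W_0,W_1,\dots$ be uniformly r.e. sets of pairs consisting of a node and a segment. In the applications, $W_r$ records chances to defeat the $r$-th learner.

**Construction of $\mathcal C_W$.** Each root $u$ is *born* at stage $0$ with $\rho_u=(u)$. When a node $u$ of block $x$ has been born, put $f_u=\rho_u0^\infty$. Search for a $t\ge|\rho_u|$ together with one of the following:

- (i) a program $p<2^{\ell(u)-2}$ with $\rho_u\subseteq\varphi_p$;
- (ii) a number $r<x$, not used at a proper ancestor of $u$, with $(u,f_u[t])\in W_r$.

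At the first success, $u$ *acts*. In case (ii) we say that $r$ is *used at $u$*. Each child $v$ of $u$ is then born, with $\rho_v$ equal to $f_u[t]$ followed by $v$. Any effective choice among the admissible values of $t$ is allowed.

Let $\mathcal C_W$ consist of the $f_u$ such that $u$ is born and no program as in (i) exists.

**End of construction.**

**Lemma 6** *(a) $\nu(f_u)=\ell(u)$ is a separating **IncEx**-estimate for $\mathcal C_W$.*

*(b) Every block $x$ has a node $u$ with $f_u\in\mathcal C_W$ such that the following holds. If $r<x$ and $(u,f_u[t])\in W_r$ for some $t\ge|\rho_u|$, then $r$ is used at a proper ancestor of $u$.*

PROOF. (a) The functions $f_u$ are computed uniformly from $u$, so $K(f_u)\le\ell(u)+O(1)$. On $\mathcal C_W$ we also have $K(f_u)\ge\ell(u)-1$.

The nonzero values of $f_u$ are, in order, the nodes on the branch from the root to $u$. So $\ell(u)$ is produced in mode **IncEx** by outputting the length of the last nonzero value seen. Given $\ell(u)$, wait for a value of that length. All later values are zero, which yields a program.

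(b) Any node that is born and never acts has the required properties. Suppose block $x$ has no such node. Then all its nodes are born and act.

For $n\in J_x$, the $2^{n-1}$ nodes of length $n$ have pairwise incompatible segments $\rho_u$. So at most half of them act by (i). On a uniformly random branch of the block, the expected number of nodes acting by (ii) is therefore at least $(2x+1)/2>x$. But each $r<x$ is used at most once on a branch, a contradiction. ∎

**Theorem 4** *Let $\mathbf I$ be **IncEx**, **DecEx** or **CoSuper**. There are Kolmogorov numberings $\psi$ and $\eta$ such that $\mathbf{MinI}_\psi\not\subseteq\mathrm{Team}(\mathbf{MinI}_\eta)$.*

PROOF. *The monotone criteria.* We first find a $d$ such that $\mathcal D_d$ is not a finite union of classes on which a machine produces correct $\varphi$-programs in mode **Fin**.

Fix $n$. The *opponents* are the programs $p<2^n$ and the machines $\mathbf M_r$ with $r<n$. On a segment, a program *proposes* itself. A machine proposes its first output along that segment, if it has made one. Start with $\sigma=(n)$ and repeat the following step.

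> Put $f=\sigma0^\infty$. Search for an unmarked opponent and a $t\ge|\sigma|$ such that the opponent proposes on $f[t]$ a program $q$ with $f[t+1]\subseteq\varphi_q$. Mark the opponent, and replace $\sigma$ by $f[t]$ followed by $1$.

The search succeeds at most $2^n+n<2^{n+1}$ times. Let $f$ be the last function defined. A marked opponent proposes a wrong program for $f$. An unmarked opponent proposes no correct program, or the last search would succeed. Hence $K(f)>n$, and none of $\mathbf M_0,\dots,\mathbf M_{n-1}$ produces a program for $f$ in mode **Fin**.

The function $f$ is computed from $n$ and the number of successful searches. Lemma 2 therefore gives $K(f)\le n+d$, with $d$ independent of $n$. Since $f(0)=n$, we have $f\in\mathcal D_d$, and the claim follows.

By Theorem 1, there are Kolmogorov numberings $\psi,\eta$ with $\mathcal D_d\in\mathbf{MinIncEx}_\psi$ and $\mathcal D_d\in\mathbf{MinDecEx}_\eta$. A class that is both **MinIncEx**- and **MinDecEx**-learnable in one numbering is **MinFin**-learnable in it: wait until the two learners agree [14, Proposition 2]. By the claim, $\mathcal D_d$ is therefore in neither $\mathrm{Team}(\mathbf{MinIncEx}_\eta)$ nor $\mathrm{Team}(\mathbf{MinDecEx}_\psi)$.

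*The criterion **CoSuper**.* For $u$ in block $x$, put $(u,\sigma)\in W_r$ iff $\mathbf M_r$ outputs along $\sigma$ every number in $J_x$ that exceeds $\ell(u)$. This condition persists when $\sigma$ is extended. So we may run the construction of $\mathcal C_W$ so that a node acting at stage $s$ chooses $t\ge s$.

Let $\tau_0$ and $\tau_1$ be the zero function. For a node $u$, put $\tau_u(y)=f_v(y)$, where $v$ is the last node on the branch from the root to $u$ that is born by stage $y$. Every $\tau_u$ is total.

A child born at stage $s$ has a function that agrees with its parent's below $s$. Hence $\tau_u=f_v$, where $v$ is the last node on that branch that is ever born. The functions $f_v$ are distinct and nonzero, so $\mathrm{MinProg}_\tau(f_u)=u$.

Erasing each $\tau$-program that disagrees with the input shows $\mathcal C_W\in\mathbf{MinCoSuper}_\tau$. By Lemmas 6(a) and 4(a), $\mathcal C_W\in\mathbf{MinCoSuper}_\psi$ for some Kolmogorov numbering $\psi$.

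By Theorem 3(b), it remains to show that $\mathcal C_W$ is not a finite union of classes with **CoAll**-estimates. Suppose it is. Each estimate differs boundedly from $\ell(u)$. After a further finite splitting, each part thus has a machine $\mathbf M_r$ that produces exactly $\ell(u)$ on $f_u$ in mode **CoAll**.

Choose $x$ greater than all these $r$, take $u$ from Lemma 6(b), and let $\mathbf M_r$ be the machine responsible for $f_u$. Then $(u,f_u[t])\in W_r$ for large $t$. So $r$ is used at a proper ancestor of $u$. This means that $\mathbf M_r$ erases $\ell(u)$ on an initial segment of $f_u$, a contradiction. ∎

### 4.4 The Number of Machines and Gödel Numberings

The bound in Theorem 2 has the right order in every Kolmogorov numbering.

**Theorem 5** *For every Kolmogorov numbering $\psi$, the least number of classes in $\mathbf{MinEx}_\psi$ that cover $\mathcal D_d$ is $\Theta(d)$ as $d\to\infty$.*

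PROOF. Theorem 2 gives the upper bound.

For the lower bound, consider all tuples $z=(g,k,r_1,\dots,r_k)$ with $g\ge1$. Effectively assign them disjoint intervals of the form $[n,n+(k+1)g)$. For a given tuple, put $n_j=n+jg$ for $0\le j\le k$. We build a function whose complexity lies in one of the $k+1$ windows $(n_j,n_j+g]$, namely one on which none of the $k$ machines settles.

**Construction for $z$.** Start with $f=(n)0^\infty$, empty trees $S_0,\dots,S_k$, and $t_0=\dots=t_k=1$. At stage $s=1,2,\dots$ do the following.

1. Look for a $j\le k$ and an unmarked $p<2^{n_j}$ such that $f[t_j+1]\subseteq\psi_p$ is verified within $s$ steps. If there is such a pair, choose one, mark $p$, and change $f(t_j)$ to $s$. Call this a *change of level $j$*.
2. Select the least $j$ such that none of $\mathbf M_{r_1}(f[s]),\dots,\mathbf M_{r_k}(f[s])$ is a number with length in $(n_j,n_j+g]$. Add $f[s]$ and its initial segments to $S_j$. Set $t_i=s$ for all $i>j$.

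**End of construction.**

A changed position never regains an old value, so a marked program disagrees with all later versions of $f$. Each change marks a new program. Hence there are at most $2^{n_j}$ changes of level at most $j$, and $f$ has a final version.

A change of level $i>j$ takes place at position $t_i$, beyond all segments put into $S_j$ so far. Therefore the segments added to $S_j$ during a period with no change of level at most $j$ form a chain. It follows that $S_j$ has width at most $2^{n_j}+1\le2^{n_j+1}$.

The number $n_j$ determines $z$ and $j$. By Lemmas 1 and 2, there is a constant $c_0\ge1$, *independent of $z$*, such that every path of $S_j$ has $K_\psi$-complexity at most $n_j+c_0$.

Now take any $k$ machines and the tuple that lists them with $g=c_0$. Let $f$ be the final function, and let $j$ be the least number selected infinitely often. Then $f$ is a path of $S_j$, and $t_j$ is eventually constant.

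No $p<2^{n_j}$ computes $f$. Such a $p$ would be unmarked, and step 1 would eventually make another change. Thus
$$n_j<K_\psi(f)\le n_j+g.$$
Infinitely often, none of the $k$ machines outputs a program with length in this window. So none of them converges to $\mathrm{MinProg}_\psi(f)$.

Finally, $f(0)=n$. Hence $f\in\mathcal D_d$ for $d=(k+1)c_0+c$, where $c$ bounds $|K_\psi-K|$. For this $d$, more than $k$ classes are needed. ∎

Each $\mathcal D_d$ is learnable by one machine in some Kolmogorov numbering. So no Kolmogorov numbering is best for **MinEx**, even if it is granted a fixed number of machines.

The linear bound on translations is also essential. The following is a slowly growing version of Freivalds' example [4].

**Proposition 1** *Let $g$ be recursive, nondecreasing and unbounded. There is a Gödel numbering $\psi$, with a translation $h$ from $\varphi$ satisfying $h(i)\le(i+1)(g(i)+2)$, such that $\mathrm{Team}(\mathbf{MinEx}_\psi)$ contains only finite classes.*

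PROOF. Divide the programs into consecutive groups, the $i$-th of size $g(i)+2$. The last program of group $i$ computes $\varphi_i$. For each other $q$ in the group, let $\psi_q(x)=\varphi_i(x)$ if there is a $t>x$ such that $\varphi_i[t]$ is defined and $\mathbf M_r(\varphi_i[t])\ne q$ for all $r<g(i)$. Otherwise $\psi_q(x)$ is undefined.

Let $f\in\mathcal R$ and $i=\mathrm{MinProg}_\varphi(f)$. By the pigeonhole principle, one of the first $g(i)+1$ programs of group $i$ is total. The least such program is $\mathrm{MinProg}_\psi(f)$, and no $\mathbf M_r$ with $r<g(i)$ converges to it on $f$. So each machine succeeds on only finitely many functions. ∎

### 4.5 One Class for All Numberings

The next theorem passes from teams back to single machines by a cohesiveness argument. With Theorem 1 and Corollary 2, it extends the existence theorem of Jain [12].

**Theorem 6** *Let $\mathbf I$ be any of the six criteria, and suppose $\mathcal C\in\mathrm{Team}(\mathbf{MinI}_\psi)$ for all Kolmogorov numberings $\psi$. Let $\mathcal B_0,\mathcal B_1,\dots$ be classes such that $\mathcal C$ is not covered by finitely many of them and a finite set. Then $\mathcal C$ has an infinite subclass that is in $\mathbf{MinI}_\psi$ for all Kolmogorov numberings $\psi$ and meets each $\mathcal B_i$ in a finite set.*

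PROOF. Call a class *large* if it is not covered by finitely many $\mathcal B_i$ and a finite set. If a large class is a finite union, one of the parts is large. List the Kolmogorov numberings as $\psi^0,\psi^1,\dots$; the list need not be effective.

Start with $\mathcal C$. At step $i$, shrink the current class to a large class $\mathcal C_i\in\mathbf{MinI}_{\psi^i}$ disjoint from $\mathcal B_i$. Take two members of $\mathcal C_i$ and incompatible initial segments of them. Every function avoids at least one of these segments. So for one of the two choices, say $\sigma_i\subseteq f_i$, the members of $\mathcal C_i$ that do not extend $\sigma_i$ form a large class. Continue with that class.

The class $\{f_0,f_1,\dots\}$ is infinite and meets each $\mathcal B_i$ finitely. To learn it in $\psi^i$, first test whether the input extends one of $\sigma_0,\dots,\sigma_{i-1}$. If $\sigma_j$ is the first that it extends, the input is $f_j$, whose minimal program is stored in a finite table. Otherwise the input lies in $\mathcal C_i$, and we run the learner for $\mathcal C_i$. ∎

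**Corollary 4** *Let $\mathbf I$ be **Fin**, **CoAll** or **Ex**. An infinite class that is in $\mathbf{MinI}_\psi$ for one Kolmogorov numbering has an infinite subclass that is in $\mathbf{MinI}_\psi$ for all of them.*

For example, Theorem 21 of [14] says that every infinite r.e. class has an infinite subclass in $\mathbf{MinCoAll}_\psi$ for some Kolmogorov numbering $\psi$. By Corollary 4, one infinite subclass works for all $\psi$.

**Theorem 7** *(a) There is a class that is in $\mathbf{MinDecEx}_\psi$ for every Kolmogorov numbering $\psi$, and in $\mathbf{MinIncEx}_\eta$ for no Gödel numbering $\eta$.*

*(b) There is a class that is in $\mathbf{MinIncEx}_\psi$ for every Kolmogorov numbering $\psi$, and in $\mathbf{MinCoSuper}_\eta$ for no Gödel numbering $\eta$.*

PROOF. There are countably many pairs of a machine and a Gödel numbering. By Theorems 3 and 6, it suffices to find a class with a separating estimate of the right mode that finitely many such pairs cannot cover under the second criterion.

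(a) Take the constant functions, as in [14, Theorem 22]. The least length of a program $p$ with $\varphi_p(0)=f(0)$ is a separating **DecEx**-estimate for this class.

Suppose that $k$ machines, working in Gödel numberings $\eta^1,\dots,\eta^k$, cover the class under **MinIncEx**. Let $G_j(y)$ be the supremum of the outputs of the $j$-th machine on the constant function $y$, with $\sup\emptyset=0$. The relation $G_j(y)\ge m$ is r.e. Choose a maximal set $S\subseteq\{1,\dots,k\}$, possibly empty, such that
$$(\forall m)(\exists y\ge m)(\forall j\in S)\ G_j(y)\ge m.$$
A witness $y(m)$ can be computed from $m$. By maximality, there is an $m_0$ such that $G_j(y(m))<m_0$ for all $m\ge m_0$ and $j\notin S$. Choose $m_1\ge m_0$ so that no constant $y\ge m_1$ has a program below $m_0$ in any $\eta^j$.

Let $h_j$ translate $\varphi$ into $\eta^j$. By the recursion theorem, there is an $e$ such that $\varphi_e$ is the constant function $y(m)$, where
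$$m=1+\max(m_1,h_1(e),\dots,h_k(e)).$$
On this function, every machine in $S$ outputs a number above the minimal program. The other machines never reach the minimal program. This is a contradiction.

(b) List all triples $(\mathbf M,\eta,h)$ consisting of a machine, a numbering and a partial recursive function. For the $r$-th triple, put $(u,\sigma)\in W_r$ iff both of the following hold:

- $h$ is defined on all nodes of the block of $u$, with maximum $B$ there;
- each $q\le B$ is output by $\mathbf M$ along $\sigma$, or $\eta_q$ extends $\sigma$ followed by $0$.

These sets are uniformly r.e. By Lemma 6(a), $\mathcal C_W$ has a separating **IncEx**-estimate.

Let $\tau_u=f_u$ for the nodes $u$ that are born, and leave all other $\tau_u$ nowhere defined. Suppose finitely many pairs $(\mathbf M,\eta)$ cover $\mathcal C_W$ under **MinCoSuper**. Complete each pair to a triple by a translation $h$ of $\tau$ into $\eta$, and let $x$ exceed the numbers of these triples. Take $u$ from Lemma 6(b), and let the $r$-th triple be the one responsible for $f_u$.

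On $f_u$, the machine eventually erases every incorrect $q\le B$. So $(u,f_u[t])\in W_r$ for large $t$. Hence $r$ is used at a proper ancestor $v$ of $u$, with some segment $f_v[t']$.

The function $f_u$ extends $f_v[t']$, and $f_u(t')\ne0$. Its minimal $\eta$-program $q$ satisfies $q\le h(u)\le B$, and $\eta_q$ does not extend $f_v[t']$ followed by $0$. By the definition of $W_r$, the machine erases $q$ on $f_u$, a contradiction. ∎

Section 4.4 of [14] asks for a class as in (b) with just one Kolmogorov numbering $\psi$. Part (b) answers that question as well.

## 5 A Characterization of MinEx in All Kolmogorov Numberings

The proof of Theorem 2 shows what a single machine lacks when the numbering changes: the answers to finitely many $\Pi^0_2$ questions about the input. Recall that a set $P$ of total functions is $\Pi^0_2$ iff there is a recursive set $V$ of segments such that $f\in P$ exactly when $f[t]\in V$ for infinitely many $t$.

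**Theorem 8** *$\mathcal C\in\mathbf{MinEx}_\psi$ for every Kolmogorov numbering $\psi$ iff both of the following hold.*

1. *$\mathcal C$ has an **Ex**-estimate.*
2. *For every $\Pi^0_2$ set $P$, some machine converges on each $f\in\mathcal C$ to the truth value of "$f\in P$".*

PROOF. (⇒) Condition (1) follows from Theorem 1. For (2), take $V$ as above and put $\psi_{2i+1}=\varphi_i$. Let $\psi_{2i}(x)=\varphi_i(x)$ if $\varphi_i[t]$ is defined and lies in $V$ for some $t>x$, and leave it undefined otherwise. Then $\psi$ is a Kolmogorov numbering, and $\mathrm{MinProg}_\psi(f)$ is even iff $f\in P$.

(⇐) Fix $\psi$, and use the notation from the proof of Theorem 2. Let $P_{a,k}$ be the set of $f$ with the following property: for every $s$ there is a $t\ge s$ such that $\mathbf E(f[t])$ is a number, and $f[s]\subseteq\psi_p$ is verified within $t$ steps for at least $k$ programs $p$ of length at most $\mathbf E(f[t])+a$.

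This set is $\Pi^0_2$. A function $f\in\mathcal C$ belongs to it iff $f$ has at least $k$ $\psi$-programs of length at most $\nu(f)+a$.

Use (2) to decide in the limit the finitely many statements $f\in P_{a,k}$ with $|a|\le d+c$ and $1\le k\le b$. Take the least $a$ with $f\in P_{a,1}$, and then the largest $k$ with $f\in P_{a,k}$. For these values $f\in\mathcal C_{a,k}$. At each step, copy the learner for the currently guessed class $\mathcal C_{a,k}$. The resulting machine converges to $\mathrm{MinProg}_\psi(f)$. ∎

Lemma 3 relies on the fact that the initial segments of functions form a tree. The finite subsets of languages do not. We leave open whether Theorem 2 has an analogue for learning minimal grammars from positive data.

## References

[1] V. Brattka. On the complexity of computing Gödel numbers. arXiv:2302.04213.

[2] G. J. Chaitin. Information-theoretic characterizations of recursive infinite strings. *Theoretical Computer Science*, 2:45–48, 1976.

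[3] K.-J. Chen. Tradeoffs in the inductive inference of nearly minimal size programs. *Information and Control*, 52:68–86, 1982.

[4] R. Freivalds. Minimal Gödel numbers and their identification in the limit. In *Mathematical Foundations of Computer Science*, LNCS 32, pages 219–225, 1975.

[5] R. Freivalds. Inductive inference of minimal programs. In *Proceedings of the Third Annual Workshop on Computational Learning Theory*, pages 3–20, 1990.

[6] R. Freivalds, O. Botuscharov, and R. Wiehagen. Identifying nearly minimal Gödel numbers from additional information. *Annals of Mathematics and Artificial Intelligence*, 23:199–209, 1998.

[7] R. Freivalds and S. Jain. Kolmogorov numberings and minimal identification. *Theoretical Computer Science*, 188:175–194, 1997.

[8] R. Freivalds, M. Karpinski, and C. H. Smith. Co-learning of total recursive functions. In *Proceedings of the Seventh Annual Conference on Computational Learning Theory*, pages 190–197, 1994.

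[9] R. Freivalds and R. Wiehagen. Inductive inference with additional information. *Elektronische Informationsverarbeitung und Kybernetik*, 15:179–185, 1979.

[10] E. M. Gold. Language identification in the limit. *Information and Control*, 10:447–474, 1967.

[11] M. Hoyrup and C. Rojas. On the information carried by programs about the objects they compute. *Theory of Computing Systems*, 61:1214–1236, 2017.

[12] S. Jain. An infinite class of functions identifiable using minimal programs in all Kolmogorov numberings. *International Journal of Foundations of Computer Science*, 6:89–94, 1995.

[13] S. Jain, E. Kinber, S. Lange, R. Wiehagen, and T. Zeugmann. Learning languages and functions by erasing. *Theoretical Computer Science*, 241:143–189, 2000.

[14] S. Jain, E. Kinber, and R. Wiehagen. On learning and co-learning of minimal programs. In *Algorithmic Learning Theory*, LNAI 1160, 1996.

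[15] L. Pitt. Probabilistic inductive inference. *Journal of the ACM*, 36:383–433, 1989.

[16] C. H. Smith. The power of pluralism for automatic program synthesis. *Journal of the ACM*, 29:1144–1165, 1982.
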